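# Complexity of the Determination Index and Limits of Initialization for Linear Difference Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how hard it is to predict when the set iteration for the maximal robust positively invariant set stops, and how much a polyhedral initial set can shorten it. The setting is a linear difference inclusion with a finite matrix family and polytopic constraint and disturbance sets. For rational data, deciding whether the determination index is at most $K$ is $\Pi_2^{\rm p}$-complete when $K$ is unary. This holds already for planar diagonal contractions whose number is part of the input. When $K$ is binary, the problem is complete for the second level of the exponential hierarchy, already for two contractions in a fixed, large dimension. For every $\eta\in(0,1)$, in a dimension depending only on $\eta$, it remains as hard to distinguish an index above $1-\eta$ times the explicit bound of Wang and Axehill from an index at most the $\eta$-th power of that bound. This limits all polynomial-time computable bounds, with no complexity-theoretic assumption. Finally, under uniform exponential stability and a positive containment margin, a pre-fixed outer initial set with $m$ additional half-spaces saves at most $m$ iterations. Without the pre-fixed condition, it divides the number of iterates by at most $m+1$. Both limits are attained.

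**Keywords:** Set invariance; linear difference inclusions; finite determination; computational complexity

## 1. Introduction

### 1.1. Background and Related Work

Maximal invariant sets of constrained linear systems are computed by imposing the constraints over longer and longer horizons until nothing changes. This procedure was developed for time-invariant systems in [2], for additive disturbances in [3], and for polytopic matrix uncertainty in [4]. The horizon at which it stops is the determination index.

Wang and Axehill [1] treat both kinds of uncertainty together. They show that three common recursions generate the same sets and have equivalent stopping tests. They also bound the index in terms of a contraction rate and a containment margin. With two or more matrices, their unreduced representations grow exponentially with the index. They propose two routes to cheaper computation: starting from a tighter pre-fixed outer set, and exploiting the structure of the generated inequalities.

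Bounds of the same logarithmic form are known for constrained switching systems [5] and for a single matrix [6, 7]. Such bounds can be conservative, and an algebraic alternative in [7] was exact for at least half of the random systems tested there. It is therefore natural to seek efficiently computable bounds that follow the true index more closely.

Lower bounds are known for several neighboring problems. Without a stability assumption, membership in the maximal invariant set of one matrix is NP-hard [6]. Optimizing over switching sequences is NP-hard for two matrices of unrestricted size [8], and verifying control invariance of a polytope is coNP-complete [9]. Boundedness of matrix products is undecidable [10], and polytopic Lyapunov functions of stable pairs can require arbitrarily many facets [11]. These results do not give the complexity of the index, particularly when stability and a margin are certified in advance.

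### 1.2. Scope and Main Contributions

This article examines how far the bound and the two proposals of [1] can be taken for finite matrix families and polytopic sets.

The first contribution is an exact complexity classification. For rational data, the stopping test at step $K$ is $\Pi_2^{\rm p}$-complete for unary $K$ and $\Pi_2^{\exp}$-complete for binary $K$. Hardness holds without disturbances and for matrices that contract the maximum norm. The first reduction uses a growing number of diagonal $2\times2$ matrices. The second uses two matrices of fixed size.

The second contribution is a gap version of the second result. In a dimension depending on $\eta$, the bound of [1] is attained up to the factor $1-\eta$. Moreover, every upper bound computable in polynomial time exceeds $1-\eta$ times that bound on instances where the index is only its $\eta$-th power. This statement is unconditional and remains true with an NP oracle.

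The third contribution concerns initialization. For every such system that satisfies the stability and margin hypotheses of [1], two sharp inequalities limit the saving from $m$ additional half-spaces. The saving is at most additive for pre-fixed sets, whereas it can be multiplicative for other outer sets.

Several tools are borrowed. Encoding word equations by stochastic matrices and their Kronecker products goes back to Nasu and Honda [12]; Rote [13] gives the history and discusses fixed alphabets and the reduction to two letters. The planar reduction is in the spirit of the hardness of inclusion between semilinear sets [14]. The multiplicative saving is a baby-step giant-step device, related to the square-root iteration count in [5].

### 1.3. Organization

Section 2 states the problem and the results of [1] that are used. Section 3 treats the complexity of the index, and Section 4 treats initialization. Section 5 concludes. The two reductions are given in the Appendix.

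## 2. Preliminaries and Problem Formulation

### 2.1. Notation and Complexity Classes

The set $\mathbb N$ contains zero. The closed unit balls of $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are $\mathbb B_1$ and $\mathbb B_\infty$, and matrix norms are induced norms. The symbol $\otimes$ denotes the Kronecker product, and $\mathrm h(\mathcal W,y):=\max_{w\in\mathcal W}y^\top w$.

Consider languages $\mathcal L\subseteq\{0,1\}^*$ of the form

$$z\in\mathcal L\iff \forall u\in\{0,1\}^{\ell}\ \ \exists u'\in\{0,1\}^{\ell}:\ \mathsf R(z,u,u'),\tag{2.1}$$

where $\mathsf R$ is decidable in time polynomial in $|z|+\ell$. Taking $\ell$ to be a polynomial in $|z|$ defines the class $\Pi_2^{\rm p}$. Truth of $\forall\exists$-quantified formulas in 3-conjunctive normal form is complete for it [15].

Taking $\ell=2^{|z|^{\kappa}}$, for a positive integer $\kappa$, defines $\Pi_2^{\exp}=\mathrm{coNEXP}^{\rm NP}$, the second level of the weak exponential hierarchy. This class has complete languages; see, e.g., [16]. It contains $\mathrm{EXP}^{\rm NP}$, so the relativized time hierarchy theorem gives

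$$\Pi_2^{\exp}\not\subseteq \mathrm P^{\rm NP}.\tag{2.2}$$

Completeness refers to polynomial-time many-one reductions.

### 2.2. Set Iteration and Determination Index

Consider the constrained inclusion

$$x^+\in\mathcal F(x):=\{Ax+w:\ A\in\mathscr A,\ w\in\mathcal W\},\qquad x\in\mathcal X.\tag{2.3}$$

Throughout, $\mathscr A\subset\mathbb R^{n\times n}$ is finite and nonempty, and $\mathcal X,\mathcal W$ are nonempty polytopes in half-space form. Put

$$\mathcal F^{-1}(\mathcal S):=\{x\in\mathcal X:\mathcal F(x)\subseteq\mathcal S\},\qquad \mathcal X_0:=\mathcal X,\qquad \mathcal X_{k+1}:=\mathcal F^{-1}(\mathcal X_k).$$

A *$j$-step map* is the affine map $x_0\mapsto x_j$ obtained by fixing $j$ admissible matrices and disturbances. The $0$-step map is the identity. Thus $\mathcal X_k$ consists of the states that every map with at most $k$ steps sends into $\mathcal X$. Replacing $\mathscr A$ by its convex hull does not change these sets [1, Corollary 8], so all results below also cover polytopic families.

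The maximal robust positively invariant set is $\mathcal M=\bigcap_k\mathcal X_k$, and $\mathcal F^{-1}(\mathcal M)=\mathcal M$ [1, Theorems 1 and 2]. The determination index $k^\star$ is the least $k$ with $\mathcal X_k=\mathcal M$, or $\infty$ if there is none. By [1, Theorem 3],

$$k^\star\le K\iff\mathcal X_K\subseteq\mathcal X_{K+1}.\tag{2.4}$$

The *index problem* asks whether (2.4) holds, given rational data and $K\in\mathbb N$.

Let $\mathbb B$ be the unit ball of some norm. The stability and margin hypotheses of [1] are

$$\|A_{j-1}\cdots A_0\|\le c\rho^j\quad(j\ge1,\ A_i\in\mathscr A),\qquad \mathcal F(\mathcal S)\subseteq\mathcal S,\qquad\mathcal S+\varepsilon\mathbb B\subseteq\mathcal X,\tag{2.5}$$

with $c\ge1$, $\rho\in[0,1)$, $\varepsilon>0$, and $\mathcal S$ nonempty and closed. If $\mathcal X$ lies within distance $\beta$ of $\mathcal S$, then $k^\star\le q-1$ for every integer $q\ge1$ with $c\rho^q\beta\le\varepsilon$ [1, Theorem 5]. The lower bounds below hold in a case where these hypotheses are easy to verify.

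**Definition 1.** A rational instance is *certified* if $\mathcal W=\{0\}$ and it includes rationals $\rho\in(0,1)$ and $0<\varepsilon<\beta$ such that $\|A\|_\infty\le\rho$ for all $A\in\mathscr A$ and $\varepsilon\mathbb B_\infty\subseteq\mathcal X\subseteq\beta\mathbb B_\infty$.

For a certified instance, the quoted theorem with $\mathcal S=\{0\}$ and $c=1$ gives

$$k^\star<k_{\rm L}:=\frac{\ln(\beta/\varepsilon)}{\ln(1/\rho)}.\tag{2.6}$$

## 3. Complexity of the Determination Index

### 3.1. Upper Bounds

**Proposition 1.** *The index problem belongs to $\Pi_2^{\rm p}$ for unary $K$ and to $\Pi_2^{\exp}$ for binary $K$.*

*Proof.* Take a row $y_0^\top x\le\theta$ of $\mathcal X$ and matrices $A_1,\dots,A_j\in\mathscr A$, and put $y_i:=A_i^\top y_{i-1}$. Call

$$y_j^\top x\le\theta-\sum_{i=0}^{j-1}\mathrm h(\mathcal W,y_i)$$

an inequality of *depth* $j$. It can be computed by linear programming in time polynomial in $j$ and the input size. The inequalities of depth at most $k$ describe $\mathcal X_k$.

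By (2.4), $k^\star\le K$ holds exactly when, for every inequality of depth $K+1$, the complementary open set misses $\mathcal X_K$. By Helly's theorem, this happens exactly when that set misses the solution set of some collection of at most $n+1$ inequalities of depth at most $K$. Linear programming verifies this for a given collection. Hence (2.1) holds with $\ell$ polynomial in $K$ and the input size. ∎

### 3.2. Planar Diagonal Families

For $t\ge1$, let $\mathcal H_t:=\{x\in\mathbb R^2:2tx_1-x_2\le t^2\}$. Its boundary is tangent to the parabola $x_2=x_1^2$ at $(t,t^2)$. Given $T\ge1$, put

$$\mathcal B_T:=\big([-T,T]\times[-T^2,T^2]\big)\cap\mathcal H_T.$$

For finite nonempty sets of *generators* $G\subset[2,\infty)$ and *roots* $R\subset[1,\infty)$, define

$$\mathscr A:=\{\operatorname{diag}(g^{-1},g^{-2}):g\in G\},\qquad\mathcal W:=\{0\},\qquad\mathcal X:=\mathcal B_T\cap\bigcap_{t\in R}\mathcal H_t.\tag{3.1}$$

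For rational data, this instance is certified with $\rho=1/2$, $\varepsilon=1/3$, and $\beta=T^2$.

**Proposition 2.** *Let $N_k$ be the set of products $rg_1\cdots g_j<T$ with $r\in R$, $g_i\in G$, and $0\le j\le k$. For the instance (3.1),*

$$\mathcal X_k=\mathcal B_T\cap\bigcap_{t\in N_k}\mathcal H_t,$$

*and $k^\star\le K$ if and only if $N_{K+1}=N_K$.*

*Proof.* The preimage of $\mathcal H_t$ under $\operatorname{diag}(g^{-1},g^{-2})$ is $\mathcal H_{tg}$, and the box is contained in its preimages. If $t\ge T$ and $x\in\mathcal B_T$, then

$$2tx_1-x_2\le T^2+2(t-T)T\le t^2,$$

so $\mathcal H_t$ is redundant. This proves the formula. If $1\le t<T$, the point $(t,t^2)$ lies on the boundary of $\mathcal H_t$ and is interior to $\mathcal B_T$ and to every $\mathcal H_{t'}$ with $t'\ne t$. Each new element of $N_{K+1}$ therefore strictly reduces $\mathcal X_K$, and (2.4) applies. ∎

**Theorem 1.** *The index problem with unary $K$ is $\Pi_2^{\rm p}$-complete. It remains so for certified instances with $n=2$, $\rho=1/2$, and diagonal matrices, the number of matrices being part of the input.*

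*Proof.* See Appendix A. ∎

For one matrix, the test (2.4) consists of linear programs of size polynomial in $K$ and the input size. Theorem 1 excludes such a running time for general planar diagonal families unless the polynomial hierarchy collapses. This conclusion is independent of how the iterates are represented. It also covers algorithms that solve mixed-integer linear feasibility problems at unit cost.

### 3.3. Two Matrices in Fixed Dimension

When $\rho$ is close to one, $k_{\rm L}$ can be exponential in the input size. The next theorem shows that the complexity then rises by a full exponential, even if only a rough estimate of $k^\star$ is required.

**Theorem 2.** *For every $\eta\in(0,1)$ there exist $n$ and $\beta$ with the following property. Let $\mathfrak C_\eta$ be the class of certified instances in $\mathbb R^n$ with two matrices and $\varepsilon=1$ in which $\mathcal X$ is the intersection of $\beta\mathbb B_\infty$ with one half-space. There are a $\Pi_2^{\exp}$-complete language $\mathcal L$ and a polynomial-time map that sends each string $z$ to an instance in $\mathfrak C_\eta$ and a binary integer $K$ such that*

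$$|z|\le K\le k_{\rm L}^{\eta}\le(1-\eta)k_{\rm L}$$

*and:*

*(i) if $z\in\mathcal L$, then $k^\star\le K$;*

*(ii) if $z\notin\mathcal L$, then $k^\star>(1-\eta)k_{\rm L}$.*

*In particular, the index problem with binary $K$ is $\Pi_2^{\exp}$-complete, both in general and on $\mathfrak C_\eta$.*

*Proof.* See Appendix B. ∎

The construction has a fast phase that emits two kinds of constraint normals. *Seeds* represent the universally quantified strings. They move slowly along convex curves and can produce new inequalities for almost $k_{\rm L}$ steps. *Covers* reach full size only on accepting computations. They then form a fine polygon around the corresponding curve and make the entire slow motion redundant.

Part (ii) shows that the leading constant in (2.6) cannot be lowered uniformly in the dimension. The gap gives a stronger conclusion, which applies to bounds that use all of the problem data.

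**Corollary 1.** *Let $\eta\in(0,1)$. Suppose that a polynomial-time algorithm, possibly with an NP oracle, returns a rational number $U\ge k^\star$ on every instance in $\mathfrak C_{\eta/2}$. Then this class contains instances with arbitrarily large $k_{\rm L}$ on which*

$$k^\star\le k_{\rm L}^\eta\qquad\text{and}\qquad U>(1-\eta)k_{\rm L}.$$

*Proof.* Suppose otherwise, and apply Theorem 2 with $\eta/2$. All sufficiently long $z\in\mathcal L$ then give $U\le(1-\eta)k_{\rm L}$. Every $z\notin\mathcal L$ gives $U\ge k^\star>(1-\eta/2)k_{\rm L}$. Since $k_{\rm L}$ can be computed to any fixed relative accuracy in polynomial time, $\mathcal L\in\mathrm P^{\rm NP}$. This contradicts (2.2). ∎

**Remark 1.** The dimension in Theorem 2 is large and has not been optimized. Both reductions concern exact stopping, and the violations in the second can be doubly exponentially small. No claim is made about stopping tests with a numerical tolerance.

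## 4. Initialization of the Descending Set Iteration

### 4.1. Limits Valid for Every System

Let $\mathcal P$ be the intersection of $\mathcal X$ with finitely many additional closed half-spaces, and suppose that $\mathcal M\subseteq\mathcal P$. Consider the self-restricted iteration

$$\mathcal P_0:=\mathcal P,\qquad\mathcal P_{k+1}:=\mathcal P_k\cap\mathcal F^{-1}(\mathcal P_k).\tag{4.1}$$

The set $\mathcal P_k$ consists of the states that every map with at most $k$ steps sends into $\mathcal P$. Hence $\mathcal M\subseteq\mathcal P_k\subseteq\mathcal X_k$. The set $\mathcal P$ is *pre-fixed* if $\mathcal F^{-1}(\mathcal P)\subseteq\mathcal P$. In that case (4.1) is the iteration of [1, Theorem 2].

**Theorem 3.** *Suppose that (2.5) holds. Let $m$ be the number of additional half-spaces of $\mathcal P$ whose boundaries meet $\mathcal M$, and suppose that $\mathcal P_k=\mathcal M$. Then:*

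*(i) $k^\star+1\le(m+1)(k+1)$;*

*(ii) if $\mathcal P$ is pre-fixed, then $k^\star\le k+m$.*

*Proof.* Let $r\ge1$ satisfy

$$\mathcal F^{-1}(\mathcal P_{r-1})\subseteq\mathcal P.\tag{4.2}$$

The choice $r=k+1$ is always possible, because $\mathcal F^{-1}(\mathcal M)=\mathcal M$. The choice $r=1$ is possible if $\mathcal P$ is pre-fixed. It therefore suffices to prove $k^\star\le k+rm$.

Write $\mathcal P=\{x:g_l(x)\le0,\ l\in I_0\cup I_1\}$ with nonconstant affine functions $g_l$, where $I_0$ describes $\mathcal X$ and $I_1$ indexes the additional half-spaces. Put $F_l:=\{x\in\mathcal M:g_l(x)=0\}$.

Comparing two trajectories driven by the same matrices and disturbances shows that $\mathcal S+(\varepsilon/c)\mathbb B\subseteq\mathcal M$. It also shows that the distance from every trajectory to $\mathcal S$ tends to zero. The first fact gives an $\alpha>0$ with $g_l\le-\alpha$ on $\mathcal S$ for all $l$. Consequently, no trajectory visits $\bigcup_lF_l$ at arbitrarily late times.

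Let $l\in I_1$ with $F_l\ne\emptyset$, and let $y$ be a relative interior point of $F_l$. The set $\mathcal F^{-1}(\mathcal P_{r-1})$ contains $\mathcal M$. It is described by the inequalities $g_{l'}\le0$ for $l'\in I_0$, together with $g_{l'}\circ\phi\le0$ for $l'\in I_0\cup I_1$ and maps $\phi$ with $1,\dots,r$ steps. This family of affine functions is compact. By (4.2), $y$ is not interior to the set, so one of the inequalities is tight at $y$. Being valid on $F_l$, it is tight on all of $F_l$. We can thus fix an index $\nu(l)$ and a map $\phi_l$ with at most $r$ steps such that

$$\phi_l(F_l)\subseteq F_{\nu(l)},$$

where $\phi_l$ has at least one step if $\nu(l)\in I_1$. A cycle of $\nu$ within $I_1$ would give a trajectory that visits $\bigcup_lF_l$ at arbitrarily late times. Hence $\nu$ reaches $I_0$ after at most $m$ applications.

Now suppose that $x\in\mathcal X_{k+rm}\setminus\mathcal M$. Choose $\bar x\in\mathcal S$, and let $x'$ be the last point of $\mathcal M$ on the segment from $\bar x$ to $x$. Since $x'$ is on the boundary of $\mathcal M=\mathcal P_k$, compactness gives a map with at most $k$ steps that sends $x'$ into some $F_l$. Following $\nu$ gives a map $\phi$ with at most $k+rm$ steps and an index $l'\in I_0$ with $g_{l'}(\phi(x'))=0$. The affine function $g_{l'}\circ\phi$ is negative at $\bar x$, because $\phi(\bar x)\in\mathcal S$. It is therefore positive at $x$, contradicting $x\in\mathcal X_{k+rm}$. ∎

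**Remark 2.** If no additional half-space touches $\mathcal M$, then $m=0$ and no iteration is saved, however close $\mathcal P$ is to $\mathcal M$. The theorem counts iterations only. A tighter initial set may still make individual iterations cheaper.

### 4.2. Sharpness

**Proposition 3.** *For all $k,m\in\mathbb N$, each inequality in Theorem 3 is attained by a certified planar instance with one matrix.*

*Proof.* In (3.1), take $G=\{2\}$, $R=\{1\}$, and $T=2^{q+1}$ with $q\in\mathbb N$. Proposition 2 gives $k^\star=q$.

For (ii), let $q=k+m$. The set $\mathcal P=\mathcal X_m$ is pre-fixed, has $m$ additional half-spaces, and satisfies $\mathcal P_k=\mathcal X_{k+m}=\mathcal M$.

For (i), let $q+1=(m+1)(k+1)$, and add $\mathcal H_t$ for $t=2^{i(k+1)}$, $i=1,\dots,m$. Proposition 2, applied with these additional roots, shows that $\mathcal P_k$ includes the inequalities for all $t=1,2,4,\dots,2^q$. Hence $\mathcal P_k=\mathcal M$.

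In both cases, each added $\mathcal H_t$ touches $\mathcal M$ at $(t,t^2)$. ∎

## 5. Conclusion

For finite matrix families and rational polytopic data, the exact stopping test is complete for the second level of the polynomial or the exponential hierarchy, according to the encoding of the horizon. Certified contraction does not remove this difficulty, and the bound of [1] is optimal among polynomial-time bounds in the sense of Corollary 1. Under (2.5), a pre-fixed polyhedral initial set needs one half-space touching the maximal set for each iteration saved. Dropping the pre-fixed condition permits a multiplicative saving.

The least dimension in which Theorem 2 holds remains open, as does the complexity of the index problem for two planar matrices.

## Appendix

### A. Proof of Theorem 1

Membership follows from Proposition 1. For hardness, consider

$$\forall u_1,\dots,u_p\ \exists u_{p+1},\dots,u_q:\ \varphi,$$

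where each clause of $\varphi$ has at most three distinct literals. After adding the clauses $u_i\vee\bar u_i$, every literal occurs in some clause.

*Generators and roots.* Introduce the indeterminates $e$, $y_l$ for each universal literal $l$, $v_i$ for each $i>p$, and $c_j,z_j$ for each clause $j$. For a literal $l$, let $C_l$ be the product of the $c_j$ over the clauses containing $l$. Let $G_0$ consist of $e$ and the $y_l$. Let $G_1$ consist of

$$y_lC_l\ \ (l\text{ universal}),\qquad v_iC_l\ \ (i>p,\ l\in\{u_i,\bar u_i\}),\qquad z_j,\ z_jc_j,\ z_jc_j^2.$$

Put $G:=G_0\cup G_1$ and $Z:=\prod_{i>p}v_i\prod_jz_jc_j^3$. Let $\Delta$ be the degree of $Z$, let $K:=p+\Delta$, and define

$$R:=\{1,\ e^{\Delta+1}/Z,\ e^{\Delta+2}\}\cup G_1\cup\{y_ly_{l'}:\ l,l'\in\{u_i,\bar u_i\},\ i\le p\}.$$

Every generator, and every root except $1$, has degree at least one.

*Numerical values.* Let $\nu$ be the number of indeterminates, and put $F:=\nu!\,2^{K+2\Delta+2}$ and $P:=(\nu+1)F$. Substitute the integers $(\nu+i)F+1$, $i=1,\dots,\nu$, which lie in $[P,2P]$. A prime dividing two of them would divide their difference and hence $F$, which is impossible. They are thus pairwise coprime, and distinct Laurent monomials receive distinct values.

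A product $rg_1\cdots g_j$ of degree $k$ is a monomial of degree $k+\Delta$ divided by $Z$. Its value lies in $[2^{-\Delta}P^k,\,2^{k+\Delta}P^k]$. With $T:=2^{-\Delta}P^{K+2}$, this value is below $T$ exactly when $k\le K+1$. All roots are at least $1$, all generators are at least $2$, and all numbers have polynomial length. Proposition 2 therefore applies.

*Candidates for a new inequality.* By the degree bound, an element of $N_{K+1}\setminus N_K$ is a product of the root $1$ and $K+1$ generators of degree one. No factor belongs to $G_1$, the factor $e$ occurs at most $\Delta+1$ times, and no two factors belong to the same universal variable. Otherwise some factors could be absorbed into a root, placing the product in $N_K$. Since $K+1=p+\Delta+1$, the element equals

$$t_\alpha:=e^{\Delta+1}\prod_{l\in\alpha}y_l,$$

where $\alpha$ is the set of true literals of an assignment to $u_1,\dots,u_p$. Conversely, every $t_\alpha$ belongs to $N_{K+1}$.

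*Redundancy of a candidate.* A factorization of $t_\alpha$ with root $1$ uses only $G_0$ and needs $K+1$ generators. Apart from $e^{\Delta+1}/Z$, the other roots are monomials that do not divide $t_\alpha$. Hence $t_\alpha\in N_K$ exactly when $Z\prod_{l\in\alpha}y_l$ is a product of generators. This monomial has degree $K$, so any such product has at most $K$ factors.

In such a product, each $v_i$ selects one existential literal, and only universal literals in $\alpha$ can occur. The single factor containing $z_j$ supplies at most two of the three copies of $c_j$. Clause $j$ therefore contains a selected literal or a literal in $\alpha$, and $\alpha$ extends to a satisfying assignment.

Conversely, given a satisfying extension, take the generator in $G_1$ of each true literal. If clause $j$ has $i\in\{1,2,3\}$ true literals, also take $z_jc_j^{3-i}$. The product is $Z\prod_{l\in\alpha}y_l$.

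Thus $N_{K+1}=N_K$, or equivalently $k^\star\le K$, exactly when the quantified formula is true. ∎

### B. Proof of Theorem 2

Fix a $\Pi_2^{\exp}$-complete language $\mathcal L$ with a description (2.1), and put $d:=\lceil2/\eta\rceil\ge3$. Constants may depend on $\mathcal L$ and $d$, but not on $z$.

#### B.1. Word Equations

Take a nondeterministic Turing machine with a circular tape of fixed length that initially holds $\#z\diamond\tilde u$, where $\tilde u$ is a binary string. Using several tracks, the machine computes $\ell$, takes $u$ to be the first $\ell$ bits of $\tilde u$, guesses $u'$, and accepts if $\mathsf R(z,u,u')$ holds. It rejects if $|\tilde u|<\ell$ or if it runs out of space. For a suitable length $|\tilde u|$ polynomial in $\ell$, the space suffices and the running time is polynomial in $\ell$.

The head may be assumed to move clockwise at every step. As usual, a step in the other direction is replaced by one lap that shifts the contents by one cell, at polynomial cost. In its accepting state, the machine keeps moving without changing the tape. The tape is then a queue, and each step pops one symbol and pushes one.

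Add a state $q_0$ with two loops, which push $0$ or $1$ and pop nothing. Add a state $q_f$ with loops that pop any symbol and push nothing. Connect $q_0$ to the start state, and the accepting state to $q_f$, by transitions that neither push nor pop.

Label each loop at $q_0$ by the bit it pushes. Duplicate every other transition, and label its copies $0$ and $1$. Let $\Sigma$ be the resulting finite set of transitions. For $\sigma\in\Sigma^*$, write $\chi(\sigma)$, $\operatorname{push}(\sigma)$, $\operatorname{pop}(\sigma)$, $\operatorname{src}(\sigma)$, and $\operatorname{tgt}(\sigma)$ for the strings of labels, pushed symbols, popped symbols, source states, and target states. Call $\sigma$ *valid* if

$$\#z\diamond\operatorname{push}(\sigma)=\operatorname{pop}(\sigma),\qquad q_0\operatorname{tgt}(\sigma)=\operatorname{src}(\sigma)\,q_f.\tag{B.1}$$

The second equation says that $\sigma$ is a path from $q_0$ to $q_f$. The first says that symbols leave the queue in their order of entry and that the queue ends empty. The queue has constant positive length during the simulation, so each popped symbol entered earlier. A valid word therefore loads some $\tilde u$, performs an accepting run, and empties the queue.

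For every $J$ exceeding a suitable polynomial in $\ell$, it follows that

$$z\in\mathcal L\iff\text{every string in }\{0,1\}^J\text{ equals }\chi(\sigma)\text{ for some valid }\sigma.\tag{B.2}$$

Indeed, let $z\in\mathcal L$. Load a prefix of the given string of the suitable length, accept, idle as needed to reach total length $J$, and empty the queue. All labels after the loading phase are free. If $z\notin\mathcal L$, choose $u$ for which no $u'$ exists. No valid word then has the label string $u0^{J-\ell}$.

#### B.2. Registers

Identify the tape symbols and states with distinct nonzero digits in a base $b$. Encode strings by $\langle\emptyset\rangle:=0$ and $\langle se\rangle:=(\langle s\rangle+e)/b$, where $e$ is a digit. Then $\langle s\rangle\in[0,1)$ is a multiple of $b^{-|s|}$ and determines $s$.

Let $\Sigma':=\Sigma\times\{0,\dots,b^5-1\}$, and fix $p$ with $2^p\ge|\Sigma'|+5$. A word over $\Sigma'$, with first component $\sigma$, defines eight registers. Four are

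$$R_1=\langle\#z\diamond\operatorname{push}(\sigma)\rangle,\quad R_2=\langle\operatorname{pop}(\sigma)\rangle,\quad R_3=\langle q_0\operatorname{tgt}(\sigma)\rangle,\quad R_4=\langle\operatorname{src}(\sigma)\rangle.$$

The others, $(t,a,\delta,\tau)$, start at $(0,0,\delta_0,1)$. The letter $(e,\alpha)$ updates them by

$$t\leftarrow\frac{t+\chi(e)}2,\qquad a\leftarrow\frac{a+\alpha}{b^5},\qquad\delta\leftarrow b^{-4}\delta,\qquad\tau\leftarrow\mu^p\tau,$$

where $\delta_0,\mu\in(0,1)$ are chosen in B.3. Each letter acts on each register by an affine self-map of $[0,1]$.

After $j$ letters, $\delta=\delta_j:=\delta_0b^{-4j}$ and $\tau=\tau_j:=\mu^{pj}$. After $J$ letters, $t$ encodes $\chi(\sigma)$ bijectively in the grid $\mathcal G_t:=2^{-J}\mathbb N\cap[0,1)$. Independently of $\sigma$, the register $a$ can then take any value in $\mathcal G_a:=b^{-5J}\mathbb N\cap[0,1)$.

Define

$$E:=\tfrac12(R_1-R_2)^2+\tfrac12\big(R_3-(R_4+q_f)/b\big)^2\in[0,1].$$

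If $|\sigma|=J\ge|z|+2$, the strings in (B.1) have length at most $2J$. Hence

$$E=0\ \text{ if }\sigma\text{ is valid},\qquad E\ge\tfrac12b^{-4J}\ \text{ otherwise}.\tag{B.3}$$

Put $v(t):=(1,t,t^2)^\top$ and $\gamma(a):=(a^d,a^{d+1})^\top$. Define five *outputs* in $\mathbb R^6$ by

$$P_0:=(1-\tau)\,v(t)\otimes\gamma(1),\qquad P_\xi:=(1-\tau)(1-E)\,v(t)\otimes(\gamma(a)+\delta\xi),\quad\xi\in\{\pm1\}^2.$$

Each has degree at most $d+1$ in each register.

Let $\Phi\in\mathbb R^N$, with $N=2^{8(d+1)}$, be the Kronecker product of $d+1$ copies of $(R,1-R)^\top$ for each register $R$. It is a probability vector. An affine self-map $\phi$ of $[0,1]$ acts on $(R,1-R)^\top$ by the column-stochastic matrix

$$\begin{bmatrix}\phi(1)&\phi(0)\\1-\phi(1)&1-\phi(0)\end{bmatrix}.$$

Each letter $e\in\Sigma'$ therefore acts on $\Phi$ by a column-stochastic matrix $M_e$. The entries of $\Phi$ span the polynomials of degree at most $d+1$ in each register. Thus $P_\xi=C_\xi\Phi$ for five constant rational matrices $C_\xi$, including $\xi=0$.

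#### B.3. The Instance

Fix a rational $\omega\in(0,1]$ with $\omega\|C_\xi\|_1\le1$ for all five outputs, and set

$$\beta_0:=20(d+1)/\omega,\qquad\beta:=\beta_0^{d+1}.$$

Choose $J$ polynomial in $\ell$ so that (B.2) and (B.3) hold and $J$ exceeds a sufficiently large constant. Put

$$\lambda:=1-J^{-d},\qquad\rho:=\lambda^d,\qquad\zeta:=\frac1{8J^2},\qquad\delta_0:=\frac{\zeta}{12\beta}.$$

Let $\mu$ be a rational with $O(\log J)$ bits within $1/(pJ^3)$ of $2^{-1/(pJ)}$. For large $J$,

$$\mu\le\rho,\qquad(d+1)2^{-J}\le(1-\rho)\delta_0.\tag{B.4}$$

Moreover, $|\tau_J-\frac12|\le J^{-2}$ and $1-\mu^p=(\ln2+o(1))/J$. Hence $|\tau_j-\frac12|\ge1/(4J)$ for all $j\ne J$. Since $\tau(1-\tau)=\frac14-(\tau-\frac12)^2$, the numbers $r_j:=\omega\mu^p\tau_j(1-\tau_j)$ satisfy

$$\omega/5\le r_J\le1,\qquad0\le r_j\le(1-\zeta)r_J\quad(j\ne J).\tag{B.5}$$

Let each binary string of length $p$ name a letter of $\Sigma'$ or an output, with every letter and output named. The state space consists of one *work block* $\mathbb R^N$ for each binary string of length less than $p$, and one *output block* $\mathbb R^6$. Its dimension $n$ is constant. Put $D:=\operatorname{diag}(\lambda^d,\lambda^{d+1})$. For $i\in\{0,1\}$, define $B_i$ as follows, with all other blocks zero:

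- If $|s|<p-1$, it maps work block $s$ to work block $si$ by $\mu I$.
- If $|s|=p-1$ and $si$ names a letter $e$, it maps work block $s$ to work block $\emptyset$ by $\mu M_e$.
- If $|s|=p-1$ and $si$ names an output $\xi$, it maps work block $s$ to the output block by $\mu\omega C_\xi$.
- It maps the output block to itself by $I_3\otimes D$.

Let $y_0$ be the initial value of $\Phi$, placed in work block $\emptyset$. Define

$$\mathscr A:=\{B_0^\top,B_1^\top\},\qquad\mathcal W:=\{0\},\qquad\mathcal X:=\{x\in\beta\mathbb B_\infty:\ y_0^\top x\le1\}.$$

Since $\|B_i^\top\|_\infty=\|B_i\|_1\le\rho$ and $\|y_0\|_1=1$, this instance is certified with $\varepsilon=1$. It is computable in time polynomial in $|z|+\log J$, hence in $|z|$. Its bound is $k_{\rm L}=\Theta(J^d)$.

Call $B_{i_k}\cdots B_{i_1}y_0$ a *normal of depth $k$*. Let $\mathcal Q_k$ be the convex hull of $\beta^{-1}\mathbb B_1$ and the normals of depth at most $k$. The cube is invariant, so

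$$\mathcal X_k=\{x:\ y^\top x\le1\text{ for all }y\in\mathcal Q_k\}.\tag{B.6}$$

Until an output is selected, a normal of depth $k$ lies in a work block and has $1$-norm $\mu^k$. Suppose that an output is selected after $j$ letters and is followed by $i$ further steps. The normal then has depth $p(j+1)+i$ and lies in the output block. Since $D\gamma(a)=\gamma(\lambda a)$, it is a *seed* or a *cover*, respectively:

$$r_j\,v(t)\otimes\gamma(\lambda^i),\qquad r_j(1-E)\,v(t)\otimes\big(\gamma(\lambda^ia)+\delta_jD^i\xi\big).\tag{B.7}$$

#### B.4. The Case $z\in\mathcal L$

Put $\mathcal Q:=\mathcal Q_{p(J+1)}$ and $\Gamma:=\operatorname{conv}\gamma(\mathcal G_a)+\delta_J\mathbb B_\infty$. By (B.2) and (B.3), every pair $(t,a)\in\mathcal G_t\times\mathcal G_a$ occurs after $J$ letters with $E=0$. The covers with $j=J$ and $i=0$ therefore give

$$r_J\,v(t)\otimes\Gamma\subseteq\mathcal Q\qquad(t\in\mathcal G_t).\tag{B.8}$$

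The curve $\gamma$ is $(d+1)$-Lipschitz on $[0,1]$ in the maximum norm. By (B.4), $(d+1)b^{-5J}\le(1-\rho)\delta_J$. Hence

$$\gamma(a)+\rho\delta_J\mathbb B_\infty\subseteq\Gamma\qquad(a\in[0,1]).\tag{B.9}$$

Consider a normal in (B.7) with $j=J$. If $i=0$, it belongs to $\mathcal Q$ by definition. If $i\ge1$, then $\|D^i\xi\|_\infty\le\rho$, and it belongs to $\mathcal Q$ by (B.8), (B.9), and $0\in\mathcal Q$.

If $j\ne J$, then (B.5) shows that the normal has the form

$$\theta r_J\,v(t)\otimes(\gamma(a')+e),\qquad0\le\theta\le1-\zeta,\quad a'\in[0,1],\quad\|e\|_\infty\le\delta_0.$$

Choose $t'\in\mathcal G_t$ with $|t-t'|\le2^{-J}$. By (B.8) and (B.9), the vector $\theta r_Jv(t')\otimes\gamma(a')$ lies in $(1-\zeta)\mathcal Q$. Its distance from the normal in the $1$-norm is at most

$$6\cdot2^{-J}+6\delta_0\le12\delta_0=\zeta/\beta.$$

The normal thus belongs to $(1-\zeta)\mathcal Q+\zeta\mathcal Q=\mathcal Q$.

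All seeds and covers therefore lie in $\mathcal Q$. A normal in a work block lies in $\beta^{-1}\mathbb B_1$ once its depth reaches $\ln\beta/\ln(1/\mu)=O(J)$. By (B.6), $k^\star\le K:=CJ$ for a constant positive integer $C$. Since $k_{\rm L}=\Theta(J^d)$ and $d\eta\ge2$, the inequalities $|z|\le K\le k_{\rm L}^\eta\le(1-\eta)k_{\rm L}$ hold for large $J$, whether or not $z\in\mathcal L$.

#### B.5. The Case $z\notin\mathcal L$

By (B.2), some $t_0\in\mathcal G_t$ is produced by no valid word of length $J$. Put

$$i_0:=\left\lfloor\frac{\ln(\beta/\beta_0)}{(d+1)\ln(1/\lambda)}\right\rfloor,\qquad a_0:=\lambda^{i_0},$$

$$f:=(1-t_0^2,\ 2t_0,\ -1)^\top,\qquad\psi:=\big((d+1)a_0^{-d},\ -d\,a_0^{-d-1}\big)^\top.$$

For $t,a\in[0,1]$,

$$f^\top v(t)=1-(t-t_0)^2\in[0,1],\qquad\psi^\top\gamma(a)=(d+1)(a/a_0)^d-d(a/a_0)^{d+1}\le1,$$

and the second expression equals $1$ only at $a=a_0$.

Let $\hat x$ vanish on the work blocks and equal $r_J^{-1}f\otimes\psi$ on the output block. Since $a_0^{-d-1}\le\beta/\beta_0$, we have $\|\psi\|_\infty\le\omega\beta/20$. Together with (B.5), this gives $\|\hat x\|_\infty\le\beta/2$. Normals in the work blocks are orthogonal to $\hat x$.

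The inner product of a seed with $\hat x$ is

$$\frac{r_j}{r_J}\big(1-(t-t_0)^2\big)\,\psi^\top\gamma(\lambda^i)\le1.$$

Equality holds exactly when $j=J$, $t=t_0$, and $i=i_0$. Such a seed exists, because seeds do not require validity. Its depth exceeds $i_0$.

The inner product of a cover with $\hat x$ is at most

$$\theta\,(1+2\|\psi\|_\infty\delta_j)\le\theta\Big(1+\frac{\zeta b^{-4j}}{12}\Big),\qquad\theta:=\frac{r_j}{r_J}(1-E)\big(1-(t-t_0)^2\big)\ge0.$$

If $j\ne J$, then $\theta\le1-\zeta$. If $j=J$, then either $(t-t_0)^2\ge4^{-J}$, or $t=t_0$ and the word is invalid. By (B.3), both alternatives give $\theta\le1-\frac12b^{-4J}$. The inner product is therefore strictly less than $1$ for every cover.

The finitely many normals of depth at most $i_0$ thus all have inner product less than $1$ with $\hat x$. A slight dilation of $\hat x$ consequently belongs to $\mathcal X_{i_0}$ but violates the inequality of the tight seed. Hence

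$$k^\star\ge i_0+1>\frac{\ln(\beta/\beta_0)}{(d+1)\ln(1/\lambda)}=\Big(\frac d{d+1}\Big)^2k_{\rm L}>(1-\eta)k_{\rm L}.$$

In particular, $z\in\mathcal L$ if and only if $k^\star\le K$. Completeness follows from Proposition 1. ∎
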